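# Optimal SDN Reconfiguration Over All Causal Policies, and the Cost of Limiting Bursts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A software-defined network (SDN) controller that runs an iterative routing solver must decide when to install the current solution, subject to a budget $h$ on the reconfiguration frequency. Destounis *et al.* gave a policy that approaches the best one among those that reconfigure after every demand change, provided that $h$ exceeds the frequency of these changes. We solve the problem over all causal policies and for every $h\in(0,1)$. Our main model covers their setting: arrivals are i.i.d. integers with finite variance and may be zero, and the solver contracts the optimality gap and terminates below a tolerance. In this model a threshold on a single index, with one initial coin toss, is exactly optimal, while the restricted class can be worse by an unbounded factor. We then allow at most $hn+B$ reconfigurations in every window of $n$ slots, and determine the least $B$ needed for a small excess cost, up to instance-dependent constant factors. The best excess cost is $O(1/B)$ for every budget and $\exp(-\Theta(B))$ for almost every budget. Finally, a policy that knows only $h$ attains the optimal long-run cost. It does so in this model, and also whenever the observations are stationary and ergodic and the solver's improvements have finite variance.**

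***Index Terms*—Software defined networking, constrained Markov decision processes, index policies, token bucket, universal control.**

## I. Introduction

A routing solver inside an SDN controller keeps improving its solution while demands come and go. An improvement saves money only once it is installed, and each installation disturbs the network. Destounis, Paris, Maggi, Paschos and Leguay [1] modeled this conflict as the minimization of an average surcharge under a bound $h$ on the reconfiguration frequency.

Their main result [1, Th. 6] concerns the class $\Pi_c$ of policies that must reconfigure after every demand change. It shows that their Renewal Policy meets the budget on average and is within $O(1/V)$ of the best policy of $\Pi_c$, where $V$ is a tuning parameter. The theorem requires $h$ to exceed the probability of a demand change. It also requires i.i.d. arrivals, an exponentially converging solver, and the rounding of tiny optimality gaps to zero. The unrestricted problem and slower solvers were left open.

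This paper answers the question: *what is the least cost that any causal policy can achieve, and what does it take to achieve it?* The first two results hold under Assumption 1 below, which contains the setting of [1, Th. 6].

1. An index threshold is exactly optimal among all causal policies, for every budget (Theorem 7). The restriction to $\Pi_c$ can multiply the cost by an arbitrarily large factor (Proposition 4).
2. A long-run constraint tolerates arbitrarily long bursts of reconfigurations. We limit bursts on every sample path and find the order of the least allowance that keeps the excess cost below $\eta$, as $\eta\to0$, for each instance and each budget (Theorem 8).
3. A policy that knows nothing about the solver or the traffic attains the optimal cost (Theorem 10). This holds under Assumption 1, and for all stationary ergodic observations with square-integrable improvements. We prove no convergence rate for it.

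## II. System Model

### A. Surcharge and Causal Policies

The solver performs one iteration per slot. Iteration $t$ lowers the cost of its solution by $w(t)\ge0$. The controller sets $u(t)=1$ to reconfigure and $u(t)=0$ otherwise. Let $Y(t)$ be the improvement that has been computed but not installed when slot $t$ begins. The surcharge $S(t)$ obeys

$$S(t)=(1-u(t))Y(t),\qquad Y(t+1)=S(t)+w(t),\qquad Y(0)=0. \tag{1}$$

This is [1, eq. (6)] with a general $w$. Decisions affect neither $w$ nor the other observations. A policy is *causal* if $u(t)$ depends only on the observations up to slot $t$ and on an independent random seed.

### B. Iterative Solver and Event Arrivals

Let $Q(t)$ be the solver's optimality gap and $A(t)$ the number of demand changes in slot $t$.

*Assumption 1 (Terminating Solver):* We have $Q(t+1)=f(Q(t),A(t))$ and $w(t)=G(Q(t))$. The $A(t)$ are i.i.d. nonnegative integers with finite variance, and $\beta=\mathbb P\{A(t)=0\}\in(0,1)$. The initial gap is discrete, has finite variance and is independent of the arrivals. For some $a\in(0,1)$ and $e,q_0,w_0>0$:

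- (i) $0\le f(q,n)\le aq+en$ and $0\le G(q)\le q$;
- (ii) $f(q,0)=0$ for $q\le q_0$;
- (iii) $G(f(q,n))\ge w_0$ for $n\ge1$.

The model of [1, Th. 6] has $G(q)=\rho q$ and $f(q,n)=(1-\rho)q+en$. Following [1, Assumption 2], values of $f$ up to a tolerance $q_\epsilon<e$ are replaced by zero. We call this the *rounded exponential model*. It satisfies Assumption 1 with $a=1-\rho$, $q_0=q_\epsilon$ and $w_0=\rho e$.

Slower solvers with a tolerance are covered too. For a solver with rate $1/t$, let $F(q)=q/(1+cq)$ for $q>q_0$ and $F(q)=0$ otherwise, and take $f(q,n)=F(q)+en$ and $G(q)=q-F(q)$.

Under Assumption 1 the controller's information $\mathcal F_t$ consists of the seed, $Q(0)$ and $A(0),\dots,A(t-1)$. Let $\mathcal Q$ be the smallest set that contains $0$ and the values of $Q(0)$ and is closed under every $f(\cdot,n)$. Let $\mathcal Y$ be the set of finite sums of values of $G$ on $\mathcal Q$. Both sets are countable. We write $P$ for the transition operator of $Q$. The letter $C$ denotes constants that may depend on the model and on $h$, but not on $\eta$, $B$ or time.

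*Lemma 2:* Under Assumption 1, $\sup_t\mathbb E\,w(t)^2<\infty$. The chain $Q$ has a stationary law $\mu$ with finite variance and $\mu(0)>0$. There is $\theta<1$ such that, for all bounded $\chi$,

$$|P^k\chi(q)-\mu(\chi)|\le C\theta^k(1+q)\sup|\chi|. \tag{2}$$

*Proof:* By (i), $Q(t)\le a^tQ(0)+e\sum_{j<t}a^jA(t-1-j)$, which bounds the second moments. With $b=1+e\,\mathbb EA(t)$, (i) also gives

$$\mathbb E\{1+Q(t+1)\mid\mathcal F_t\}\le a(1+Q(t))+b. \tag{3}$$

From any bounded set, a fixed number of slots without arrivals leads to the state $0$, which has a self-loop. Thus the chain is $\delta_0$-irreducible and aperiodic, and bounded sets are small. For such chains (3) implies (2) [3, Th. 16.0.1]. ∎

## III. Control Problem Formulation

Fix $h\in(0,1)$.

*Problem $\mathcal P$:* Over all causal policies $\pi$, minimize

$$\overline S^\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E S(t)\quad\text{subject to}\quad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E u(t)\le h .$$

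Policies that meet the constraint are *feasible*. The optimal value is $S^*=S^*(h)$. We also study the stronger token bucket constraint [4].

*Definition 3 (Burst Allowance):* A policy has burst allowance $B$ if, almost surely, every window of $n$ slots contains at most $hn+B$ reconfigurations, for all $n$. Let $\Delta(B)$ be the infimum of $\overline S^\pi-S^*$ over such policies, and let $B^*(\eta)=\inf\{B:\Delta(B)\le\eta\}$.

Consider the virtual queue

$$U(t+1)=[U(t)+u(t)-h]^+,\qquad U(0)=0. \tag{4}$$

Since $U(t)=\max_{s\le t}\sum_{i=s}^{t-1}(u(i)-h)$, allowance $B$ means that $U(t)\le B$ for all $t$.

The class $\Pi_c$ of [1] imposes $u(t)=1$ whenever $A(t-2)>0$. It contains no feasible policy if $h<1-\beta$. None of its members has a finite burst allowance, because runs of arrivals can be arbitrarily long. It can also be costly when it is feasible.

*Proposition 4:* Take the rounded exponential model with $\rho=1/2$, $e=1$, $q_\epsilon<1/2$ and $Q(0)=0$. Let $A(t)$ be Bernoulli with mean $\varepsilon\le1/4$, and let $h=5\varepsilon/4$. Every feasible policy of $\Pi_c$ costs at least $1/64$, whereas $S^*\le\varepsilon(\lceil\log_2(1/\varepsilon)\rceil+1)$.

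*Proof:* See Appendix A. ∎

## IV. Control Policies Based on an Index

Assumption 1 is in force throughout this section.

### A. The Reconfiguration Index

Suppose that each reconfiguration has a price $\lambda\ge0$. The next lemma constructs the relative cost $D_\lambda(y,q)$ of having $y$ pending when the gap is $q$. Call a function of $\lambda$ *regular* if it is nonnegative, nondecreasing and 1-Lipschitz.

*Lemma 5:* There are functions $D_\lambda:\mathcal Y\times\mathcal Q\to[0,\lambda]$ with $D_\lambda(0,q)=0$ such that, writing $w=G(q)$,

$$\begin{aligned}D_\lambda(y,q)&=\min\{\lambda,\Gamma_\lambda(y,q)\},\\ \Gamma_\lambda(y,q)&=y+P\big[D_\lambda(y+w,\cdot)-D_\lambda(w,\cdot)\big](q).\end{aligned} \tag{5}$$

For $y\le y'$, the difference $D_\lambda(y',q)-D_\lambda(y,q)$ is regular in $\lambda$.

*Proof:* See Appendix B. ∎

It follows that $\lambda-\Gamma_\lambda(y,q)$ is nondecreasing and 1-Lipschitz in $\lambda$. Define the *index*

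$$\Lambda(y,q)=\inf\{\lambda\ge0:\Gamma_\lambda(y,q)\le\lambda\}\in[y,\infty].$$

It is nondecreasing in $y$ and does not depend on $h$. Moreover, $\Lambda>\lambda$ exactly when $\Gamma_\lambda>\lambda$.

Put $\gamma_\lambda(q)=P[D_\lambda(G(q),\cdot)](q)$ and $g(\lambda)=\mu(\gamma_\lambda)$. Both are regular and vanish at $\lambda=0$. Checking the two actions in (5) gives, for every causal policy,

$$S(t)+\lambda u(t)+\mathbb E\{D_\lambda(Y(t+1),Q(t+1))\mid\mathcal F_t\}-D_\lambda(Y(t),Q(t))=\gamma_\lambda(Q(t))+r_\lambda(t). \tag{6}$$

Here $r_\lambda(t)=u(t)(\lambda-\Gamma_\lambda)^++(1-u(t))(\Gamma_\lambda-\lambda)^+\ge0$, with $\Gamma_\lambda$ evaluated at $(Y(t),Q(t))$. Identity (6) also holds for a bounded $\mathcal F_t$-measurable $\lambda$. For fixed $\lambda$, summing (6) and using (2) yields

$$\frac1T\sum_{t<T}\mathbb E\{S(t)+\lambda u(t)\}=g(\lambda)+\frac1T\sum_{t<T}\mathbb E\,r_\lambda(t)+o(1). \tag{7}$$

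Let $\mathsf T_\lambda$ reconfigure when $\Lambda(Y(t),Q(t))>\lambda$. For $\lambda>0$, let $\mathsf T'_\lambda$ reconfigure when $\Lambda(Y(t),Q(t))\ge\lambda$. Both rules have $r_\lambda\equiv0$. Hence $g(\lambda)$ is the minimum over policies of the lower limit of the left side of (7), and so $g$ is concave.

Comparing with the rule that reconfigures every $L$ slots gives

$$g(\lambda)\le\lambda/L+L\sup_t\mathbb Ew(t)\qquad(L\ge1). \tag{8}$$

In particular, the slope of $g$ tends to zero.

*Lemma 6:* The expected reconfiguration frequencies of $\mathsf T_\lambda$ and $\mathsf T'_\lambda$ converge to $g'(\lambda+)$ and $g'(\lambda-)$, respectively. The function $g'(\lambda+)$ decreases only by jumps.

*Proof:* See Appendix C. ∎

### B. Exact Solution of Problem $\mathcal P$

By (8), $g(\lambda)-h\lambda$ has a maximizer $\lambda^*\ge0$.

*Theorem 7 (An Index Threshold Is Optimal):* Under Assumption 1, for every $h\in(0,1)$,

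$$S^*(h)=\max_{\lambda\ge0}\{g(\lambda)-h\lambda\}.$$

If $\lambda^*=0$, then $\mathsf T_0$ is optimal. Otherwise, an optimal policy tosses one coin at time $0$ and then follows $\mathsf T_{\lambda^*}$ or $\mathsf T'_{\lambda^*}$ forever.

*Proof:* By (7), every feasible policy costs at least $g(\lambda^*)-h\lambda^*$. If $\lambda^*=0$, then $\mathsf T_0$ has cost $0$ and frequency $g'(0+)\le h$. If $\lambda^*>0$, then $g'(\lambda^*+)\le h\le g'(\lambda^*-)$. By Lemma 6 the coin can be biased so that the expected frequency converges to $h$. Since $r_{\lambda^*}\equiv0$, (7) shows that the cost is $g(\lambda^*)-h\lambda^*$. ∎

### C. Index Policy (IP)

To limit bursts, we let the price respond to recent spending. Define

$$\phi(\lambda)=S^*-g(\lambda)+h\lambda,\qquad I(\eta)=\int_0^{1/\eta}\frac{d\lambda}{\phi(\lambda)+\eta}. \tag{9}$$

The function $\phi$ is convex, nonnegative and 1-Lipschitz, and $\phi(\lambda^*)=0$. The Lipschitz bound gives $I(\eta)\ge\log(1/\eta)-C$. By (8) with $L=\lceil2/h\rceil$, there is $\lambda_1$ such that

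$$\phi(\lambda)\ge h\lambda/4\qquad(\lambda\ge\lambda_1). \tag{10}$$

The integral in (9) and the price curve below are modeled on the solution of a Brownian control problem by Ata, Harrison and Shepp [7].

> **Index Policy (IP)**
>
> **Parameters.** Fix $\eta>0$ and $\kappa\in(0,1]$. Let $m=\lceil1/h\rceil$ and $B=I(\eta)/\kappa+m+2$. Let $p$ solve $p'=\kappa(\phi(p)+\eta)$ with $p(0)=0$, so that $p(B-m-2)=1/\eta$.
>
> **Shadow system.** Maintain $\tilde Y,\tilde S,\tilde U$ by (1) and (4), with requests $v(t)$ in place of $u(t)$.
>
> **Step 1: Price.** Set $\lambda_t=p(\tilde U(t))$.
>
> **Step 2: Request.** Set $v(t)=1$ if $\Lambda(\tilde Y(t),Q(t))>\lambda_t$, and $v(t)=0$ otherwise.
>
> **Step 3: Action.** A request stays open until a reconfiguration takes place. Set $u(t)=1$ if a request is open and $U(t)+1-h\le B$. Otherwise set $u(t)=0$.

The Greedy Policy, proposed as a heuristic in [1], compares $Y(t)$ with a linear function of a virtual queue. IP uses the index in place of $Y(t)$ and the curve $p$ in place of the linear function.

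### D. Performance Analysis of IP

*Theorem 8 (The Least Burst Allowance):* Let Assumption 1 hold and let $h\in(0,1)$. There are $\kappa,C,\eta_0>0$, depending on the model and on $h$, such that for all $\eta\le\eta_0$:

1. IP has burst allowance $I(\eta)/\kappa+\lceil1/h\rceil+2$, and $\overline S^{\mathsf{IP}}\le S^*+C\eta$.
2. If $\Delta(B)\le\eta$, then $B\ge I(\eta)/C$.

Consequently, $B^*(\eta)=\Theta(I(\eta))$ as $\eta\to0$.

*Proof:* See Appendix D. ∎

*Corollary 9:* Under Assumption 1, as $B\to\infty$:

1. $\Delta(B)=\Theta(1/B)$ at the budgets where the convex function $S^*(\cdot)$ has a corner. These budgets form a countable set. At all other budgets $\Delta(B)=o(1/B)$.
2. $\Delta(B)=\exp(-\Theta(B))$ for Lebesgue-almost every $h\in(0,1)$.

*Proof:* By (10) and dominated convergence, $\eta I(\eta)$ tends to the length of the interval $\{\phi=0\}$. By Theorem 7, the negatives of its points are the subgradients of $S^*$ at $h$. This proves 1).

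By Lemma 6 and (8), $g'(\lambda+)$ falls from $g'(0+)$ to $0$ by jumps alone. So almost every $h$ lies above $g'(0+)$ or strictly inside a jump. In either case $\phi(\lambda)\ge|\lambda-\lambda^*|/C$, whence $I(\eta)=\Theta(\log(1/\eta))$. ∎

The order $1/B$ occurs in every rounded exponential model. Let $h_0=1-\mu(0)$. Each nonzero gap causes a cost of at least $\min\{\lambda,\rho q_\epsilon\}$ in the next slot. Thus $g(\lambda)=h_0\lambda$ on $[0,\rho q_\epsilon]$, and $h_0$ is a corner.

## V. Universal Policy (UP)

The index depends on the solver and on the arrival law. We now dispense with both. Let $X(t)\in\mathbb R^d$ be the observation made in slot $t$, one coordinate of which is $w(t-1)$. Under Assumption 1 we take $X(t)=(Q(t),w(t-1))$.

A *block rule* of length $L$ prescribes the decisions in $L$ consecutive slots. It reconfigures in the first slot. Each later decision is a measurable function of finitely many current and past observations, with missing observations set to zero.

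A rule is *simple* if each decision is the indicator of a finite union of half-open boxes with rational or infinite endpoints. It is *admissible* if it is simple, $L$ is a power of two, and it never reconfigures more than $hL$ times in a block. There are countably many admissible rules.

> **Universal Policy (UP)**
>
> **Parameters.** Let $L_0$ be the least power of two with $hL_0\ge4$, and let $M_j=L_02^{\lfloor\log_2j\rfloor}$. List all admissible rules as $R_1,R_2,\dots$, with repetitions, so that $R_i$ has length at most $M_i$.
>
> **Epochs.** Epoch $j=1,2,\dots$ consists of $j^6$ frames of $M_j$ slots.
>
> **Step 1: Selection.** At the start of a frame, draw $i\le j$ with probability proportional to $\exp(-j^{-3}\sum_n\ell_n(i))$. The sum runs over the earlier frames of the epoch.
>
> **Step 2: Action.** Apply $R_i$ block after block until the frame ends.
>
> **Step 3: Evaluation.** For each $i\le j$, compute the average surcharge $\ell_n(i)$ that $R_i$ would have incurred in the completed frame $n$.

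*Theorem 10 (UP Is Optimal):* Let $h\in(0,1)$. On every sample path, UP makes at most $hT+O(T^{1/8})$ reconfigurations in the first $T$ slots. Moreover, $\overline S^{\mathsf{UP}}=S^*(h)$ in each of the following cases:

1. $X(t)$ is stationary and ergodic, and $\mathbb Ew(t)^2<\infty$.
2. Assumption 1 holds.

*Proof:* See Appendix E. ∎

Case 2) gives the conclusions of [1, Th. 6] with no error term, against all causal policies, and for every budget. Case 1) allows correlated traffic and needs no law for the solver. It includes the autoregressive model of [1] in steady state without any rounding.

## VI. Related Work

Problem $\mathcal P$ comes from [1] and its conference version [2], whose policies use the drift-plus-penalty method [8]. Other formulations of when to update a solution include semi-stable routing [10] and learned re-solving of integer programs [11]. We are not aware of an earlier solution of $\mathcal P$ over all causal policies.

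Recursion (1) is a stochastic clearing system [12] with correlated inputs. The notion of an index is Whittle's [5], and indices are known for related reset models such as web crawling [13]. Mixing two policies that are optimal at the same price is a classical device [6]. Lemmas 5 and 6 supply what these ideas need here, where the state is two-dimensional and unbounded.

Tradeoffs between buffer size and cost go back to Berry and Gallager [14]. Logarithmic regimes for piecewise linear costs appear in Neely [15]. A transition between $1/B$ and exponential losses appears in Onyeze *et al.* [16], and a spectrum of rates for trading with storage in [17]. The closest antecedent of Theorem 8 is [7], where an integral of the form (9) relates buffer size and optimal cost exactly for a controlled Brownian motion. In these models the control acts on the future only through the buffer. Here it also drives the unbounded state $Y$, and the bounds are proved for the discrete system itself. The treatment of a slowly moving price in Appendix D follows a standard idea of stochastic approximation with Markov noise [18].

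Recent work on learning average-reward constrained Markov decision processes, such as [19], gives regret bounds under structural assumptions such as finite state spaces. UP instead follows the tradition of universal schemes for ergodic processes [20], [21]. It uses exponential weights [9] over blocks, as was done for losses with memory in [22]. The step specific to our problem is to show that rules with a hard budget per block lose nothing against the average constraint.

## VII. Conclusion and Perspectives

For terminating solvers with i.i.d. arrivals, the reconfiguration problem is solved by an index threshold, and one integral gives the order of the burst allowance needed to approach the optimum. The optimal cost can also be reached without a model.

Three limitations remain. The index is obtained as a limit of discounted problems, and we give no bound on the time needed to compute it. The constants in Theorem 8 depend on the instance. UP has no proven convergence rate, and we do not bound its bursts by a constant.

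## Appendix A: Proof of Proposition 4

*The class $\Pi_c$.* Call slot $t$ *forced* if $A(t-2)=1$. In that case $Q(t)\ge1/2$, so $Y(t+1)\ge1/4$. Let $n=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$.

Forced slots that are followed by $n$ unforced slots have frequency $\varepsilon(1-\varepsilon)^n\ge\varepsilon/2$. The corresponding windows of $n$ unforced slots are disjoint. Each contains a reconfiguration or incurs a total surcharge of at least $n/4$. A feasible policy makes unforced reconfigurations with frequency at most $h-\varepsilon=\varepsilon/4$. Its cost is therefore at least $(n/4)(\varepsilon/4)\ge1/64$.

*The unrestricted optimum.* Let $k=\lceil\log_2(1/\varepsilon)\rceil$ and $u(t)=A(t-k-2)$. This policy has frequency $\varepsilon$. Rounding only lowers $w$, so we may ignore it. An arrival in slot $s$ then adds $2^{-j-1}$ to $Y$ in slot $s+j+2$, for each $j\ge0$.

The shares with $j\le k$ are charged for at most $k$ slots. The other shares have total size $2^{-k-1}$. Each is charged for at most $1/\varepsilon$ slots in expectation, because the decisions it meets depend on arrivals after slot $s$. The cost is at most $\varepsilon(k+2^{-k-1}/\varepsilon)\le\varepsilon(k+1)$. ∎

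## Appendix B: Proof of Lemma 5

Fix a discount factor $\alpha\in(0,1)$. Starting from $J^0=0$, iterate

$$J^{n+1}(y,q)=\min\{\lambda+\alpha P[J^n(w,\cdot)](q),\ y+\alpha P[J^n(y+w,\cdot)](q)\}.$$

This map is a contraction on bounded functions, so $J^n$ converges. The differences $D^n(y,q)=J^n(y,q)-J^n(0,q)$ satisfy $D^{n+1}=\min\{\lambda,\Gamma^n\}$, where

$$\Gamma^n(y,q)=y+\alpha P[D^n(y+w,\cdot)-D^n(w,\cdot)](q).$$

We show by induction that $D^n(y',q)-D^n(y,q)$ is regular for $y\le y'$. This is trivial for $n=0$. If it holds for $n$, then both $(\lambda-\Gamma^n(y,q))^+$ and

$$\Gamma^n(y',q)-\Gamma^n(y,q)=y'-y+\alpha P[D^n(y'+w,\cdot)-D^n(y+w,\cdot)](q)$$

are regular. Their minimum is regular too, and it equals $D^{n+1}(y',q)-D^{n+1}(y,q)$.

Let $n\to\infty$. Then let $\alpha\uparrow1$ along a sequence on which the limits converge for all rational $\lambda$ and all $(y,q)\in\mathcal Y\times\mathcal Q$. Such a sequence exists because the values lie in $[0,\lambda]$ and the set of arguments is countable. The Lipschitz bound extends the convergence to all $\lambda$. Regularity is preserved, and bounded convergence gives (5). ∎

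## Appendix C: Proof of Lemma 6

Fix $K>0$ and consider prices in $[0,K]$. Since $\Lambda\ge y$, both threshold rules keep $S(t)\le K$. Put $Y_j(t)=\sum_{i=1}^jw(t-i)$. For $t\ge1$, there is thus a $j\le t$ with

$$Y(t)=Y_j(t)\quad\text{and}\quad Y_j(t)-w(t-1)=S(t-1)\le K.$$

Define, for the stationary chain,

$$\nu(E)=\sum_{j\ge1}\mathbb P\{\Lambda(Y_j(t),Q(t))\in E,\ Y_j(t)-w(t-1)\le K\}.$$

By Assumption 1(iii), for $j\ge2$ the $j$th term is at most $\mathbb P\{\mathrm{Bin}(j-2,1-\beta)\le K/w_0\}$. This bound is summable and holds for any initial law. So $\nu$ is a finite measure, carried by the countable set of values of $\Lambda$. By (2) and dominated convergence, under either rule,

$$\limsup_{t\to\infty}\mathbb P\{\Lambda(Y(t),Q(t))\in E\}\le\nu(E).$$

Run $\mathsf T_\lambda$ or $\mathsf T'_\lambda$, and let $\lambda'$ be another price. The term $r_{\lambda'}(t)$ is 1-Lipschitz in $\lambda'$ and vanishes at $\lambda'=\lambda$. It can be nonzero only if the index lies in the following set $E$:

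- $E=(\lambda,\lambda']$ for $\mathsf T_\lambda$ and $\lambda'>\lambda$;
- $E=(\lambda',\lambda]$ for $\mathsf T_\lambda$ and $\lambda'<\lambda$;
- $E=(\lambda',\lambda)$ for $\mathsf T'_\lambda$ and $\lambda'<\lambda$.

Subtract (7) at $\lambda$ from (7) at $\lambda'$. Every limit point $\bar u$ of the expected frequency satisfies

$$\left|\bar u-\frac{g(\lambda')-g(\lambda)}{\lambda'-\lambda}\right|\le\nu(E). \tag{11}$$

In the first and third cases, $\nu(E)\to0$ as $\lambda'\to\lambda$. This identifies the two frequencies.

Finally, for $\lambda<\lambda'$, apply (11) to both $\mathsf T_\lambda$ and $\mathsf T_{\lambda'}$ to obtain

$$g'(\lambda+)-g'(\lambda'+)\le2\nu((\lambda,\lambda']).$$

The measure $-dg'$ is thus dominated on $(0,K]$ by a purely atomic measure, and $K$ is arbitrary. ∎

## Appendix D: Proof of Theorem 8

### A. Achievability

Step 3 of IP keeps $U(t)\le B$, so only the cost has to be bounded.

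*1) Drift of the shadow system.* Let $z_t=\phi(\lambda_t)+\eta$. Since $\phi$ is 1-Lipschitz, $\log(\phi(p(x))+\eta)$ is $\kappa$-Lipschitz in $x$. The queue $\tilde U$ moves by at most one per slot, so

$$z_{t+1}\le\exp(\kappa)z_t,\qquad|\lambda_{t+1}-\lambda_t|\le2\kappa\min\{z_t,z_{t+1}\}. \tag{12}$$

Extend $p$ by zero to negative arguments and let $\Phi(x)=\int_0^xp$. By convexity,

$$\Phi(\tilde U(t+1))-\Phi(\tilde U(t))\le\lambda_t(v(t)-h)+|\lambda_{t+1}-\lambda_t|.$$

Put $\mathcal L_t=\Phi(\tilde U(t))+D_{\lambda_t}(\tilde Y(t),Q(t))\ge0$ and $\psi_\lambda=\gamma_\lambda-g(\lambda)$. Apply (6) to the shadow system at price $\lambda_t$, where the term $r$ vanishes. Since $D_\lambda$ is 1-Lipschitz in $\lambda$ and $g(\lambda_t)-h\lambda_t=S^*+\eta-z_t$, we get

$$\mathbb E\{\mathcal L_{t+1}-\mathcal L_t+\tilde S(t)\mid\mathcal F_t\}\le S^*+\eta-(1-4\kappa)z_t+\psi_{\lambda_t}(Q(t)). \tag{13}$$

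*2) Correlation between price and gap.* As $\lambda_0=0$, we have $\psi_{\lambda_t}=\sum_{s=1}^t(\psi_{\lambda_s}-\psi_{\lambda_{s-1}})$. Condition the $s$th term on $\mathcal F_s$ and use (2), (12) and the regularity of $\gamma_\lambda$. With $x_s=\mathbb E\{z_s(1+Q(s))\}$, this gives

$$\mathbb E\,\psi_{\lambda_t}(Q(t))\le C\kappa\sum_{s=1}^t\theta^{t-s}x_s .$$

By (3) and (12), $x_{s+1}\le\exp(\kappa)(ax_s+b\,\mathbb Ez_s)$. Also $x_0\le Cz_0$. If $a\exp(\kappa)\le(1+a)/2$, it follows that $\sum_{s<T}x_s\le C\sum_{s<T}\mathbb Ez_s$. Therefore

$$\sum_{t<T}\mathbb E\,\psi_{\lambda_t}(Q(t))\le C\kappa\sum_{t<T}\mathbb Ez_t,$$

with $C$ independent of $\kappa$ and $\eta$. Fix $\kappa$ so small that also $(C+4)\kappa\le1/2$. Summing (13), with $\mathcal L_0=0$, yields

$$\sum_{t<T}\mathbb E\tilde S(t)+\mathbb E\Phi(\tilde U(T))+\frac12\sum_{t<T}\mathbb Ez_t\le T(S^*+\eta). \tag{14}$$

On the other hand, (7) at $\lambda^*$ and the bound $\sum_{t<T}(v(t)-h)\le\tilde U(T)$ give

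$$\sum_{t<T}\mathbb E\tilde S(t)\ge TS^*-\lambda^*\mathbb E\tilde U(T)-o(T).$$

Since $p(x)\to\infty$, the function $\Phi(x)-\lambda^*x$ is bounded below. Comparing with (14), we find

$$\limsup_T\frac1T\sum_{t<T}\mathbb E\tilde S(t)\le S^*+\eta,\qquad\limsup_T\frac1T\sum_{t<T}\mathbb Ez_t\le2\eta. \tag{15}$$

*3) Delayed requests.* Call a slot *blocked* if a request is open in it and $u=0$. In an unblocked slot $s$, the latest reconfiguration is no earlier than the latest request. Hence $S(s)\le\tilde S(s)\le\lambda_s$, where the second inequality uses $\Lambda\ge y$.

Let $t$ be blocked, so that $U(t)>B-1$. Slot $0$ is unblocked, and $m$ consecutive blocked slots bring $U$ down to at most $B-1$. So some slot $s\in[(t-m)^+,t-1]$ is unblocked.

In any window, each reconfiguration except the first serves a separate request made in that window. Thus $U(t)\le\tilde U(t)+1$. It follows that $\tilde U(s)>B-m-2$, and so $\lambda_s\ge1/\eta$. Consequently,

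$$S(t)\le\lambda_s+\sum_{i=s}^{t-1}w(i)\le(m+1)\lambda_s+\sum_{i=s}^{t-1}(w(i)-1/\eta)^+ .$$

If $1/\eta\ge\lambda_1$, then $\lambda_s\le4z_s/h$ by (10). Also $(w-1/\eta)^+\le\eta w^2$. So in every slot, blocked or not,

$$S(t)\le\tilde S(t)+\sum_{i=(t-m)^+}^{t-1}\left(\frac{4(m+1)}hz_i+\eta\,w(i)^2\right).$$

Part 1) now follows from (15) and Lemma 2. For $C\ge1$, (10) gives $I(\eta/C)\le CI(\eta)+(4/h)\log C$. Hence $B^*(\eta)=O(I(\eta))$.

### B. Converse

Consider any causal policy with allowance $B$. We may assume that $u(t)=0$ whenever $Y(t)=0$, since dropping such reconfigurations changes no surcharge. A run of slots with $Q=0$ then contains at most one reconfiguration.

*1) An exponential bound.* We first show that

$$\overline S^\pi\ge S^*+\exp(-C(B+1)). \tag{16}$$

Suppose that $S^*>0$, so that $\lambda^*>0$. Split time into windows of $n=\lceil(B+2)/h\rceil$ slots. A window has $Q=0$ throughout with limiting probability at least $\mu(0)\beta^n$. In such a window $\sum(u-h)\le-B-1$, while $U$ falls by at most $B$. So the positive part in (4) adds at least one unit during the window. The reconfiguration frequency is therefore at most $h-\mu(0)\beta^n/n$. By (7), $\overline S^\pi\ge S^*+\lambda^*\mu(0)\beta^n/n$.

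Suppose that $S^*=0$, and use windows of $n=\lfloor B/(1-h)\rfloor+1$ slots. The policy cannot reconfigure in all slots of a window. With probability $(1-\beta)^n$, every slot $t$ of the window has $A(t-2)\ge1$, and hence $Y(t)\ge w_0$. Thus $\overline S^\pi\ge w_0(1-\beta)^n/n$. This proves (16).

*2) The prices at which $\phi$ is nearly flat.* Let

$$k=\lceil4/h\rceil,\qquad\bar T=k/\mu(0),\qquad c=\beta^k/(2\bar T)<h.$$

The slope of $\phi$ tends to $h$. By convexity there is a compact interval $J=[\lambda_-,\lambda_+]$ on which $\phi$ is $c$-Lipschitz and outside which $|\phi'|\ge c$ almost everywhere. Put $I_J(\eta)=\int_Jd\lambda/(\phi(\lambda)+\eta)$. Integrating $|\phi'|/(\phi+\eta)$ outside $J$ gives

$$I(\eta)\le I_J(\eta)+C\log(1/\eta). \tag{17}$$

We claim that

$$cI_J(\eta)\ge B+1\quad\Longrightarrow\quad\overline S^\pi\ge S^*+\eta. \tag{18}$$

Assume the left side. Define $\Psi$ on $J$ by $\Psi(\lambda_-)=0$, $\Psi'(\lambda_-)=-1$ and $\Psi''=c/(\phi+\eta)$. Then $\Psi'(\lambda_+)\ge B$. Let

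$$H(x,y)=\max_{\lambda\in J}\{\lambda x+D_\lambda(y,0)-\Psi(\lambda)\}.$$

This function is nondecreasing in $x$ and bounded for $x\in[0,B]$.

Let $t_0$ be the first visit of $Q$ to $0$, and let $t_{n+1}$ be the $k$th visit after $t_n$. The frames $[t_n,t_{n+1})$ have i.i.d. lengths with mean $\bar T$. Write $H_n=H(U(t_n),Y(t_n))$, and let $\xi_n$ be the smallest maximizer in its definition. Then

$$\Psi'(\xi_n)\ge U(t_n)\ge0. \tag{19}$$

Indeed, this is clear if $\xi_n=\lambda_+$. Otherwise it is the first-order condition to the right of $\xi_n$, because $D_\lambda$ is nondecreasing in $\lambda$.

Let $Z_n=U(t_n)+\sum_{t=t_n}^{t_{n+1}-1}(u(t)-h)$, so that $Z_n\le U(t_{n+1})$. Define $\sigma_n\ge0$ by

$$H(Z_n,Y(t_{n+1}))=\xi_nZ_n+D_{\xi_n}(Y(t_{n+1}),0)-\Psi(\xi_n)+\sigma_n .$$

Put $\hat S(t)=\min\{S(t),\lambda_+\}$. For $\lambda\in J$, the left side of (6) remains at least $\gamma_\lambda(Q(t))$ when $S$ is replaced by $\hat S$. This is because $S(t)>\lambda_+$ implies $D_\lambda(Y(t),Q(t))=\lambda\le\hat S(t)$, and $D_\lambda$ is nondecreasing in $y$.

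Sum this inequality over the frame at price $\xi_n$. Optional stopping applies, since the terms are bounded and the frame length is integrable. By the cycle formula for $\mu$, the sum of $\gamma_{\xi_n}(Q(t))$ over the frame has conditional mean $\bar Tg(\xi_n)$. Using $H_{n+1}\ge H(Z_n,Y(t_{n+1}))$, we obtain

$$\mathbb E\Big\{\sum_{t=t_n}^{t_{n+1}-1}\hat S(t)+H_{n+1}-H_n\,\Big|\,\mathcal F_{t_n}\Big\}\ge\bar T(S^*-\phi(\xi_n))+\mathbb E\{\sigma_n\mid\mathcal F_{t_n}\}. \tag{20}$$

With conditional probability $\beta^k$, no arrival occurs in the $k$ slots starting at $t_n$. The frame then has length $k$, and $Z_n\le U(t_n)+1-kh\le U(t_n)-3$.

By (19) there is $\xi'\in J$ with $\Psi'(\xi')=\Psi'(\xi_n)-1$, and $\Psi'\ge U(t_n)-1$ on $[\xi',\xi_n]$. Evaluate the maximum defining $H(Z_n,Y(t_{n+1}))$ at $\xi'$, and recall that $D_\lambda$ is 1-Lipschitz in $\lambda$. On the event just described,

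$$\sigma_n\ge(\xi_n-\xi')(U(t_n)-1-Z_n-1)\ge\xi_n-\xi'.$$

Let $z=\phi(\xi_n)+\eta$. If $\xi_n-\xi'<z/(2c)$, then $\phi+\eta\ge z/2$ on $[\xi',\xi_n]$. This would give $1=\int_{\xi'}^{\xi_n}\Psi''<1$, which is impossible. Hence

$$\mathbb E\{\sigma_n\mid\mathcal F_{t_n}\}\ge\beta^kz/(2c)=\bar Tz,$$

and the right side of (20) is at least $\bar T(S^*+\eta)$.

Sum (20) over $N=\lfloor T/\bar T\rfloor$ frames. The $H_n$ are bounded, $\hat S\le\lambda_+$, and $\mathbb E(t_N-T)^+=o(T)$ by the law of large numbers in $L^1$. So $\sum_{t<T}\mathbb ES(t)\ge T(S^*+\eta)-o(T)$, which proves (18).

*3) Combining the bounds.* Suppose that $\Delta(B)\le\eta$. By (16), $\log(1/\eta)\le C(B+1)$. By (18) applied with $2\eta$, $I_J(\eta)\le2I_J(2\eta)<2(B+1)/c$. Then (17) gives $I(\eta)\le C(B+1)$. Since $I(\eta)\to\infty$ as $\eta\to0$, part 2) follows. ∎

## Appendix E: Proof of Theorem 10

Each completed frame contains at most $hM_j$ reconfigurations. Epoch $j$ starts at a time of order $j^8$, and $M_j\le jL_0$. This gives the sample path bound, so UP is feasible.

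Assume case 1). For a block rule $R$, let $c(R)$ be its expected surcharge per slot in steady state. Since $R$ reconfigures in its first slot, this does not depend on earlier decisions.

*1) Admissible rules approach the optimum.* We show that

$$\inf\{c(R):R\text{ admissible}\}\le S^*. \tag{21}$$

Take a feasible policy $\pi$ of finite cost and $\delta\in(0,1)$. Choose a multiple $L$ of $L_0$ with $2/L<\delta h/2$. Add reconfigurations to $\pi$ at all multiples of $L$, which cannot raise any surcharge. Over a sufficiently large number of blocks, the expected cost per slot is at most $\overline S^\pi+\delta$ and the expected frequency is at most $h+2/L$.

Given the seed and the block number, the decisions in a block form a block rule. By stationarity, the above pair of cost and frequency is thus an average of such pairs for block rules.

Every decision set can be approximated in probability by a finite union of rational boxes. The cost per slot is dominated by the sum of $w$ over the block, which is integrable. So finite mixtures of simple rules approximate the pair arbitrarily well.

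Now give weight $\delta$ to the rule that reconfigures every $L_0$ slots. Its frequency is at most $h/4$ and its cost is at most $L_0\mathbb Ew$. We obtain simple rules $R'_1,\dots,R'_k$ of length $L$, with positive weights $\omega_i$. Their mixture has frequency $\bar u<h$ and cost at most $\overline S^\pi+(2+L_0\mathbb Ew)\delta$.

Let $M$ be a large power of two. Inside a block of length $M$, place one run for each $i$ and each residue $s$ modulo $L$. The run consists of $\lfloor\omega_iM/L^2\rfloor-1$ consecutive copies of $R'_i$ and starts at a position congruent to $s$. The runs fit and leave a bounded number of slots, in each of which we reconfigure. As $M\to\infty$, the expected cost per slot tends to that of the mixture.

Apply the $L^1$ ergodic theorem for the shift by $L$ slots. The frequency within each run converges to a limit that depends only on $i$, $s$ and the sample path. For fixed $i$, the average of these limits over $s$ is invariant under the unit shift. By ergodicity it equals the expected frequency of $R'_i$. So the frequency over the long block tends to $\bar u<h$ in probability.

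Call a reconfiguration *mandatory* if it is in a leftover slot or in the first slot of a copy. Their number is deterministic and at most $M/L+O(1)<hM$. Suppress further nonmandatory reconfigurations once they have used up the rest of the budget $\lfloor hM\rfloor$.

The resulting rule is admissible, and the suppression takes effect with probability tending to zero. Its cost per slot is at most $L/M$ times the sum of $w$ over the block, which is bounded in $L^2$. So the suppression changes the expected cost by $o(1)$. As $\pi$ and $\delta$ were arbitrary, (21) follows.

*2) UP does as well as each admissible rule.* Fix an epoch $j$, and let $\pi_n(i)$ be the selection probabilities in its frame $n$. The losses are nonnegative, and $\exp(-x)\le1-x+x^2/2$ for $x\ge0$. The usual potential argument for exponential weights [9] therefore gives, for each $i\le j$,

$$\sum_n\sum_{i'}\pi_n(i')\ell_n(i')\le\sum_n\ell_n(i)+j^3\log j+\frac1{2j^3}\sum_n\max_{i'}\ell_n(i')^2 .$$

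Each $\ell_n(i')$ is at most the sum of $w$ over the frame. Hence $\mathbb E\max_{i'}\ell_n(i')^2\le M_j^2\sup_t\mathbb Ew(t)^2=O(j^2)$.

The draws do not affect the observations. Dividing by $j^6$ and taking expectations therefore bounds the expected cost per slot of UP in epoch $j$ by

$$j^{-6}\sum_n\mathbb E\ell_n(i)+O(1/j). \tag{22}$$

For fixed $i$ and large $j$, this equals $c(R_i)+O(1/j)$. An epoch lasts $\Theta(j^7)$ slots, which is negligible against the elapsed time. So $\overline S^{\mathsf{UP}}\le c(R_i)$ for every $i$, and (21) completes case 1).

*3) Case 2).* The chain started from $\mu$ falls under case 1). The value in Theorem 7 does not depend on the initial law, and it is attained by a policy that observes only $Q$. So (21) holds with the same $S^*$.

For any other initial law, (2) shows that every finite window of observations converges in total variation to its stationary law. With the second moment bound of Lemma 2, the expected cost per slot of a late block of $R_i$ tends to $c(R_i)$. Thus (22) tends to $c(R_i)$, and the same conclusion follows. ∎
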